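\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I}
\newcommand{\nq}[1]{\|#1\|_Q}
\newcommand{\ns}[1]{\|#1\|_\Sigma}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[The Kuznetsov equation with Neumann excitation]{Gevrey-3 well-posedness and the inviscid limit for the Kuznetsov equation with small Neumann excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
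Ultrasound transducers are commonly modeled by a Neumann condition for the Kuznetsov equation. The analysis of this problem, and of the shape optimization problems based on it, relies on a positive sound diffusivity $b$. We remove this restriction for waves starting from rest in any smooth bounded domain in two or three dimensions. If the excitation is small in a Gevrey-3 norm in time, with radius at least $CT^3$, then the problem is well posed in a Gevrey-3 class on $[0,T]$ for every $b\in[0,1]$. The admissible amplitude is independent of $b$. The solutions, and the shape derivatives of tracking functionals for smooth deformations, converge to their inviscid counterparts at the rate $O(b)$. Neither the index $3$ nor the order $T^3$ of the radius can be improved in general. On annuli and spherical shells that are thin compared with $T$, the gradient nonlinearity destroys Lipschitz dependence on the data in every Gevrey class of index greater than $3$, and at index $3$ if the radius is below $c_*T^3$.
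\end{abstract}
\maketitle

\section{Introduction}
In 1910, Rayleigh explained the whispering gallery by waves that cling to a concave wall \cite{Ray}. The radiating surface of a high-intensity focused ultrasound (HIFU) device is such a wall. We shall see that these waves determine how smooth the driving signal has to be if the standard model of the device is to remain stable in a weakly absorbing medium.

With time scaled so that the speed of sound is one, the model reads
\begin{equation}\label{K}
\begin{aligned}
(1-2k\dot\psi)\ddot\psi-\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\psi\cdot\nabla\dot\psi&=0&&\text{on }Q=\Omega\times(0,T),\\
\partial_n\psi&=g&&\text{on }\Sigma=\partial\Omega\times(0,T),\\
\psi(0)=\dot\psi(0)&=0&&\text{on }\Omega .
\end{aligned}
\end{equation}
Here $\psi$ is the velocity potential, $b\ge0$ is the sound diffusivity, and $k,\sigma\in\R$. The value $\sigma=1$ gives the Kuznetsov equation, and $\sigma=0$ gives the Westervelt equation.

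Meliani and Nikoli\'c \cite{MN} proved small-data well-posedness of \eqref{K} and computed the shape derivatives of three focusing objectives; see \cite{KL} for the pressure form of the state problem. These results require $b>0$, and their constants and smallness conditions depend on $b$. In applications, $b$ is very small. The case $b=0$ has been treated in the whole space \cite{DR}, and estimates uniform in $b$ are available under homogeneous Dirichlet conditions \cite{KN,DN}. Neither setting includes a transducer.

The obstruction is the term that also produces the unusual adjoint boundary condition in \cite{MN}. A perturbation $z$ of a solution of \eqref{K} receives energy through the wall at the rate
\begin{equation}\label{flux}
\int_{\partial\Omega}\sigma g\,\dot z^2 .
\end{equation}
For an oscillating transducer, $\sigma g$ takes both signs, and the energy does not control the trace of $\dot z$. Absorbing \eqref{flux} by the strong damping costs a factor $\exp(C\|g\|_\infty^2T/b)$.

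For $b=0$ the linearized problem is of oblique derivative type, and it is only weakly stable, in the sense of \cite{BRSZ}, where $\sigma g>0$. Linear problems of this kind are known to lose derivatives \cite{I68}. Inside convex domains they can be ill posed in $C^\infty$, as shown by Ikawa \cite{I80} and Eskin \cite{Es}. A Gevrey instability for incompressible flow through a boundary is the subject of \cite{KOX}.

In this paper, we identify the regularity in time that overcomes this obstruction. Theorem~\ref{main} treats any smooth bounded domain and any excitation that is small in a Gevrey-3 norm in time of radius $R\ge C_\Omega T^3$. It gives well-posedness of \eqref{K} uniformly for $b\in[0,1]$, and the inviscid limit at a linear rate. No sign condition is imposed on $g$ or on the curvature, and only finite regularity of $g$ in space is needed. To our knowledge, this is the first existence theorem for the inviscid Kuznetsov equation with sign-changing Neumann excitation on general domains. Theorem~\ref{sharp} shows, for $\sigma\ne0$ and on shells of thickness at most $T/10$, that Lipschitz dependence fails for any larger index and for radii below $c_*T^3$. Theorem~\ref{shape} extends the shape differentiability of \cite{MN} to $b=0$, for small Gevrey-3 excitations and smooth deformations.

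The main observation concerns normal derivatives. The first normal derivative of a perturbation satisfies a Dirichlet condition. The second has the flux \eqref{flux} with the \emph{opposite sign}, and its trace drives a wave equation for $z$ on $\partial\Omega$. Combining these facts gives an estimate which, for a mode $e^{\lambda t}$, reduces to $(\Re\lambda)^3\lesssim|\lambda|$. The same exponent underlies Tataru's trace theorem for the Neumann problem \cite{Ta}, which we do not use. Applying the boundary operator to obtain a Dirichlet problem is a classical device. So are the Rellich multiplier \cite{LLT} and the use of a shrinking Gevrey radius \cite{LO}.

Section~\ref{s:lin} contains the linear estimate, and Section~\ref{s:state} the analysis of \eqref{K}. Optimality is discussed in Section~\ref{s:sharp} and shape derivatives in Section~\ref{s:shape}.

\subsection*{Notation}
Throughout, $\Omega\subset\R^l$, $l\in\{2,3\}$, is a bounded $C^\infty$ domain with boundary $\Gamma$ and outer normal $n$, and $b\in[0,1]$. Dots are time derivatives. We put
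\[
\partial=(\partial_t,\nabla),\qquad B=1+b\partial_t,\qquad \II u=\int_0^tu,\qquad a_\pm=\max(\pm a,0).
\]
The space $\HH^\mu$ consists of the functions in $C^\infty([0,T];H^\mu(\Omega))$ that vanish to infinite order at $t=0$. Its analogue on $\Gamma$ is $\HH^\mu_\Gamma$. On both spaces we define the Gevrey norm of index $s$ and radius $R$ by
\[
[u]^{(s)}_{R,\mu}=\sup_{j\ge0}\frac{R^j}{j!^s}\,\|\partial_t^ju\|_{C(H^\mu)} .
\]
We omit the index when $s=3$, and write $[g]_R=[g]_{R,7/2}$ for boundary data. The operator $\II$ is bounded in these norms, and $\partial_t$ is bounded from any radius to any smaller one. For $\mu\ge2$, multiplication is bounded in $[\cdot]_{R,\mu}$ by Leibniz' rule. We write $x\lesssim y$ for $x\le Cy$.

\section{Analysis of the linearized problem}\label{s:lin}
In this section we study the operator
\[
Lu=m\ddot u-2V\cdot\nabla\dot u-B\Delta u .
\]
All constants depend only on $\Omega$. In particular, they are independent of $b$ and $T$.

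\begin{asu}\label{coef}
The coefficients $m$ and $V$ belong to $C^\infty([0,T];H^4(\Omega))$ and satisfy
$\|m-1\|_{C^2(\overline Q)}+\|V\|_{C^2(\overline Q)}\le\eta_0$, where $\eta_0=\eta_0(\Omega)$ is sufficiently small.
\end{asu}

Fix a smooth vector field $X$ that is supported in a collar of $\Gamma$, is tangent to the normal lines, and equals the outward unit normal derivative near $\Gamma$. Let $a=V\cdot n$ on $\Sigma$, extended to the collar as a constant along the normals. Then $Xa=0$ and $|a|+|\partial a|\le1$.

\step{Weights.} Let $\gamma\ge\gamma_*$ and $M$ be large parameters. We write
\[
\nq z=\|e^{-\gamma t}z\|_{L^2(Q)},\qquad \ns z=\|e^{-\gamma t}z\|_{L^2(\Sigma)},\qquad \|z\|_{Q,2}=\|e^{-\gamma t}z\|_{L^2(H^2(\Omega))},
\]
and $(\cdot,\cdot)_\Sigma$ for the scalar product belonging to $\ns\cdot$. On the collar, define
\[
\delta=\gamma^{-1}+b,\qquad \chi=\frac{M\delta}{M\delta+a_-},\qquad \rho=\chi\,(M\delta+|a|)^{1/2}.
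\]
We have $\delta^{-1}\le\gamma$ and $b\le\gamma\delta^2$. Considering the two signs of $a$ separately gives
\begin{equation}\label{wts}
a_+\le\rho^2,\qquad M\delta\chi^2\le\rho^2,\qquad \rho^2\le\chi^2a+2M\delta\chi .
\end{equation}
Each weight $\kappa\in\{1,\chi,\rho\}$ is Lipschitz, with $|\partial\kappa|\le2\kappa/(M\delta)\le2\gamma\kappa/M$. Consequently $\gamma\|\kappa z\|\lesssim\|\kappa\dot z\|$ on $Q$ and on $\Sigma$ whenever $z(0)=0$. We use this inequality without further comment.

Let $L_\Gamma=m\partial_t^2-2V\cdot\nabla_\Gamma\partial_t-B\Delta_\Gamma$, and set
\[
e_\kappa(z)^2=e^{-2\gamma T}\|(\kappa\,\partial z)(T)\|_{L^2(\Omega)}^2+\gamma\nq{\kappa\,\partial z}^2+b\nq{\kappa\nabla\dot z}^2 .
\]

\begin{lemma}\label{energy}
Let Assumption~\ref{coef} hold, and let $M$ and $\gamma_*$ be large. Let $z\in\HH^2$, with support in the collar if $\kappa\ne1$. Then, with $C$ independent of $M$,
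\begin{equation}\label{en}
\tfrac14e_\kappa(z)^2\le C\gamma^{-1}\nq{\kappa Lz}^2+\big(\kappa^2(B\partial_nz+a\dot z),\dot z\big)_\Sigma .
\end{equation}
The analogous estimate for $L_\Gamma$ on $\Sigma$ holds without the last term. Moreover,
\begin{equation}\label{par}
\gamma\nq{\partial z}\lesssim\nq{Lz}\qquad\text{if }\partial_nz=0\text{ and }b\gamma\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We test $Lz$ with $\theta\dot z$, where $\theta=\kappa^2e^{-2\gamma t}$. This gives
\begin{multline*}
\frac12\int_\Omega\big(\theta(m\dot z^2+|\nabla z|^2)\big)(T)
+\int_Q\Big(b\theta|\nabla\dot z|^2-\frac12\partial_t(m\theta)\dot z^2-\frac12\dot\theta|\nabla z|^2\Big)\\
=\int_Q\big(\theta\dot zLz-\operatorname{div}(\theta V)\dot z^2-\dot z\nabla\theta\cdot\nabla Bz\big)+\int_\Sigma\theta(B\partial_nz+a\dot z)\dot z .
\end{multline*}
Here $-\dot\theta=2\gamma\theta(1+O(M^{-1}))$ and $|\nabla\theta|\le4\theta/(M\delta)$. Since $b\le\gamma\delta^2$, the second and third terms on the right are at most $C(M^{-1}+\gamma^{-1})e_\kappa(z)^2$. Young's inequality now gives \eqref{en}. The computation on $\Gamma$ is the same.

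In the situation of \eqref{par}, the boundary term is at most
$C\eta_0\nq{\dot z}(\nq{\dot z}+\nq{\nabla\dot z})\le C\eta_0e_1(z)^2$, and it can be absorbed.
\end{proof}

We measure solutions and sources by
\begin{align*}
E_\gamma(u)&=\nq{\partial\ddot u}+\gamma\nq{\partial X\dot u}+\frac\gamma\delta\nq{\chi\,\partial X^2u}
+\frac{\gamma^{1/2}}{\delta}\ns{\rho\,\partial X\dot u}+\frac{\gamma^{1/2}}{\delta^2}\ns{\rho\,\partial\dot u},\\
S_\gamma(f)&=\frac1\gamma\nq{\ddot f}+\nq{X\dot f}+\frac1\delta\nq{\chi X^2f}
+\frac{\gamma^{1/2}}{\delta^2}\Big(\frac1\gamma\ns{\rho\dot f}+\ns{\rho Xf}\Big).
\end{align*}

\begin{proposition}\label{key}
Let Assumption~\ref{coef} hold. There are $M$, $\gamma_*$ and $C_0$, depending only on $\Omega$, such that for all $\gamma\ge\gamma_*$, all $b\in[0,1]$, and all $u\in\HH^5$ with $\partial_nu=0$,
\begin{equation}\label{keyest}
E_\gamma(u)\le C_0S_\gamma(Lu)+C_0\gamma^{-3}E_\gamma(\dot u).
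\end{equation}
If $b\gamma\ge1$, the last term can be omitted.
\end{proposition}

\begin{proof}
Put $f=Lu$, $w=Xu$, $v=X^2u$, and
\[
\RR=\nq{\partial\ddot u}+S_\gamma(f).
\]
We first show that $E_\gamma(u)\lesssim\RR$. Until $M$ is fixed below, hidden constants do not depend on it.

The commutator $\CC=[L,X]$ has the form $\CC z=B[X,\Delta]z+c\cdot\partial\dot z$, with $c$ bounded in $C^1(\overline Q)$. The operator $[X,\Delta]$ is of second order and independent of time, and it has no term of order zero. Hence
\begin{equation}\label{comm}
\nq{\CC z}+\nq{[X,\CC]z}\lesssim\|Bz\|_{Q,2}+\nq{\partial\dot z}.
\end{equation}

\step{The first normal derivative.}
We have $L\dot u=\dot f+O(|\partial\dot u|)$ and $\partial_nB\dot u=0$. Elliptic regularity for the Neumann Laplacian gives $\|B\dot u\|_{Q,2}\lesssim\RR$. The function $w$ solves
\[
Lw=G:=Xf+\CC u,\qquad w|_\Sigma=0,
\]
and $\nq{\dot G}\lesssim\RR$ by \eqref{comm}. Since $L\dot w=\dot G+O(|\partial\dot w|)$, estimate \eqref{en} yields, for large $\gamma_*$,
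\begin{equation}\label{w}
\gamma^{1/2}e_1(\dot w)+\nq{L\dot w}\lesssim\RR .
\end{equation}
In particular, $\gamma\nq{\partial\dot w}\lesssim\RR$. Elliptic regularity for the Dirichlet Laplacian then gives
$\|Bw\|_{Q,2}\lesssim\nq{\partial\dot w}+\nq G\lesssim\gamma^{-1}\RR$.

\step{The second normal derivative.}
From $Lv=X^2f+2\CC w+[X,\CC]u$ and the preceding bounds we obtain $\nq{\chi Lv}\lesssim\delta\RR$.

Let $H$ be the sum of the principal curvatures of $\Gamma$. Because $w$ vanishes on $\Sigma$, there we have $\ddot w=0$, $\nabla\dot w=\dot v\,n$ and $\Delta w=\partial_nv+Hv$. The restriction of $Lw=G$ to $\Sigma$ therefore reads
\[
B\partial_nv+a\dot v=-a\dot v-\beta,\qquad \beta:=HBv+G .
\]
This is the reversal of sign mentioned in the introduction. By \eqref{en} and \eqref{wts},
\begin{equation}\label{v}
\tfrac14e_\chi(v)^2+(\chi^2a\dot v,\dot v)_\Sigma\le C\gamma^{-1}\delta^2\RR^2+(M\delta)^{-1}\ns{\rho\beta}\ns{\rho\dot v}.
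\end{equation}

\step{Multiplier estimate.}
We still need to control $\dot v$ where $a$ is small or negative. Let $z=\dot w$, so that $z|_\Sigma=0$ and $Xz=\dot v$. We test $Lz$ with $\theta Xz$, where now $\theta=\chi e^{-2\gamma t}$. Note that $X\theta=0$, $\dot\theta\le0$ and $|\partial\theta|\lesssim\gamma\theta$.

For the second-order part of $L$ we use the identity
\[
2\,\partial_i\partial_jz\,Xz=\partial_i(\partial_jz\,Xz)+\partial_j(\partial_iz\,Xz)-X(\partial_iz\,\partial_jz)+O(|\partial z|^2),
\]
valid for any two space-time derivatives $\partial_i,\partial_j$. After integration, the only contribution from $\Sigma$ is $-\frac12\ns{\chi^{1/2}\dot v}^2$, because $\dot z=0$ and $\nabla z=\dot v\,n$ there. The first two terms of the identity leave integrals over $Q$ and over $\{t=T\}$ that are bounded by $Ce_1(z)e_\chi(v)$. The last two leave integrals bounded by $C\nq{\partial z}^2$, since $X\theta=0$.

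The third-order part $-b\Delta\dot z$ contributes
\[
-b\int_\Sigma\theta\,\ddot v\,\dot v+b\int_Q\nabla\dot z\cdot\nabla(\theta\dot v).
\]
The first term is nonpositive. The second is bounded in modulus by
\[
b\nq{\nabla\dot z}\big(\nq{\chi\nabla\dot v}+\delta^{-1}\nq{\chi\dot v}\big)\le2e_1(z)e_\chi(v).
\]
Together with \eqref{w}, these bounds give
\[
\ns{\chi^{1/2}\dot v}^2\lesssim\gamma^{-1/2}\RR\,e_\chi(v)+\gamma^{-2}\RR^2 .
\]
We multiply this inequality by $2M\delta$ and add it to \eqref{v}. The last inequality in \eqref{wts} and Young's inequality lead to
\begin{equation}\label{v2}
e_\chi(v)+\ns{\rho\dot v}\lesssim M\gamma^{-1/2}\delta\RR+(M\delta)^{-1}\ns{\rho\beta}.
\end{equation}

\step{The equation on the boundary.}
On $\Sigma$ we have $\nabla u=\nabla_\Gamma u$ and $\Delta u=v+\Delta_\Gamma u$. Thus
\begin{equation}\label{tan}
L_\Gamma u=Bv+f .
\end{equation}
Let $y\in\HH^2_\Gamma$ solve $L_\Gamma y=\dot v$. As $\Gamma$ has no boundary, Galerkin's method provides $y$ for every $b\ge0$. Lemma~\ref{energy} gives
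\begin{equation}\label{y}
\gamma\ns{\rho\,\partial y}^2+b\ns{\rho\nabla_\Gamma\dot y}^2\lesssim\gamma^{-1}\ns{\rho\dot v}^2 ,
\end{equation}
where $\partial y=(\dot y,\nabla_\Gamma y)$.

Next we test the equation for $y$ with $\rho^2e^{-2\gamma t}B\dot y$. The term $m\ddot y$ contributes at least $\frac b2\ns{\rho\ddot y}^2$. The term $-\Delta_\Gamma By$ contributes at least
\[
\frac\gamma2\ns{\rho\nabla_\Gamma By}^2-\frac4{M\delta}\ns{\rho\nabla_\Gamma By}\ns{\rho B\dot y}
\ge-\frac C{M^2}\big(\gamma\ns{\rho\dot y}^2+b\ns{\rho\ddot y}^2\big).
\]
After an integration by parts, the term containing $V$ is bounded by $C\gamma\ns{\rho\dot y}^2+Cb\ns{\rho\nabla_\Gamma\dot y}\ns{\rho\ddot y}$. With \eqref{y} we find $b\ns{\rho\ddot y}^2\lesssim\delta\ns{\rho\dot v}^2$, and hence
\[
\ns{\rho\,\partial y}+b\ns{\rho\,\partial\dot y}\lesssim\delta\ns{\rho\dot v}.
\]
By \eqref{tan}, $L_\Gamma(\dot u-By)=\dot f+O(|\partial\dot u|+b|\partial\dot y|)$. Applying Lemma~\ref{energy} to $\dot u-By$ and absorbing $\gamma^{-1}\ns{\rho\,\partial\dot u}$, we obtain
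\begin{equation}\label{tr}
\ns{\rho\,\partial\dot u}\lesssim\delta\ns{\rho\dot v}+\gamma^{-1}\ns{\rho\dot f}\le\delta\ns{\rho\dot v}+\gamma^{-1/2}\delta^2\RR .
\end{equation}

We can now estimate $\beta$. Since $Xu=0$ on $\Sigma$,
\[
|\beta|\lesssim|Bv|+|\nabla_\Gamma^2Bu|+|\nabla_\Gamma Bu|+|\partial\dot u|+|Xf| .
\]
Here $\ns{\rho Bv}\lesssim\delta\ns{\rho\dot v}$ and $\ns{\rho\nabla_\Gamma Bu}\lesssim\delta\ns{\rho\,\partial\dot u}$. Two integrations by parts on $\Gamma$ show that
\[
\ns{\rho\nabla_\Gamma^2Bu}\lesssim\ns{\rho\Delta_\Gamma Bu}+\delta^{-1}\ns{\rho\nabla_\Gamma Bu},
\]
and $\Delta_\Gamma Bu=O(|\partial\dot u|)-Bv-f$ by \eqref{tan}. In view of \eqref{tr}, it follows that
\[
\ns{\rho\beta}\lesssim\delta\ns{\rho\dot v}+\gamma^{-1/2}\delta^2\RR .
\]

\step{Closing the estimate.}
We insert the last bound in \eqref{v2} and fix $M$ so large that the term $CM^{-1}\ns{\rho\dot v}$ is absorbed. This gives $e_\chi(v)+\ns{\rho\dot v}\lesssim\gamma^{-1/2}\delta\RR$. On $\Sigma$ we have $|\partial X\dot u|=|\dot v|$. Together with \eqref{w} and \eqref{tr}, this proves $E_\gamma(u)\lesssim\RR$.

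It remains to bound $\nq{\partial\ddot u}$. We have $L\ddot u=\ddot f+O(|\partial\ddot u|+|\partial\dot u|)$. If $b\gamma\ge1$, then \eqref{par} gives $\nq{\partial\ddot u}\lesssim S_\gamma(f)$. Otherwise $\delta\le2/\gamma$, and \eqref{en} with $a_+\le\rho^2$ gives
\[
\nq{\partial\ddot u}\lesssim S_\gamma(f)+\gamma^{-1/2}\ns{\rho\,\partial\ddot u}\le S_\gamma(f)+\gamma^{-1}\delta^2E_\gamma(\dot u).
\]
This proves \eqref{keyest}.
\end{proof}

The norms were chosen so that first-order terms are admissible sources.

\begin{lemma}\label{prod}
For $c\in C^2(\overline Q;\R^{l+1})$ and $u\in\HH^5$,
\[
S_\gamma(c\cdot\partial\dot u)\lesssim\|c\|_{C^2}\big(\gamma^{-1}E_\gamma(\dot u)+\gamma E_\gamma(u)\big).
\]
\end{lemma}

\begin{proof}
Let $\|c\|_{C^2}=1$ and $y=\dot u$. The commutator $[X,\partial]$ is of first order. The three interior terms of $S_\gamma$ are therefore bounded by a multiple of
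\[
\gamma^{-1}\nq{\partial\ddot y}+\nq{\partial X\dot y}+\delta^{-1}\big(\nq{\chi\,\partial X^2y}+\nq{\partial Xy}+\nq{\partial y}\big)\lesssim\gamma^{-1}E_\gamma(y).
\]
The boundary terms are bounded by a multiple of
\[
\gamma^{1/2}\delta^{-2}\big(\gamma^{-1}\ns{\rho\,\partial\dot y}+\ns{\rho\,\partial X\dot u}\big)\le\gamma^{-1}E_\gamma(y)+\delta^{-1}E_\gamma(u).\qedhere
\]
\end{proof}

\section{Analysis of the state problem}\label{s:state}
We introduce the notation
\[
\NN(\phi,z)=2k\dot\phi\dot z+2\sigma\nabla\phi\cdot\nabla z,\qquad L_\phi u=\ddot u-B\Delta u-\NN(\phi,\dot u).
\]
The equation in \eqref{K} is $L_\psi\psi=0$. The operator $L_\phi$ is that of Section~\ref{s:lin}, with $m=1-2k\dot\phi$, $V=\sigma\nabla\phi$ and $a=\sigma\partial_n\phi$. From now on, hidden constants may also depend on $T$, $R$, $k$ and $\sigma$. They never depend on $b$ or on the order of differentiation.

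\subsection{Gevrey estimates}
We apply Proposition~\ref{key} to the $j$-th time derivative, with $\gamma$ of order $j$. Set
\[
\gamma_j=\gamma_*+\frac{j+1}{10T},\qquad R_\mu=\Big(1-\frac\mu{10}\Big)R .
\]
For $K\ge30$, define
\[
\tn u_K=\sup_{j\le K}\frac{R^j}{j!^3}E_{\gamma_j}(\partial_t^ju)+\max_{\mu=1,\dots,5}\ \sup_{j\le K-2\mu}\frac{R_\mu^j}{j!^3}\|\partial_t^ju\|_{C(H^\mu)},
\]
and let $\tn u=\tn u_\infty$. These norms depend on $a$ and $b$ through the weights. However, $\chi$ and $\rho$ are bounded and $\delta^{-1}\le\gamma$, so that uniformly in $a$ and $b$,
\begin{equation}\label{sand}
[u]_{R/2,5}\le\tn u\lesssim[u]_{2R,5}.
\end{equation}
If $\gamma'\le\gamma\le2\gamma'$, the quantities $\delta,\chi,\rho$ belonging to $\gamma$ and $\gamma'$ are comparable. Hence, with an absolute constant $C$,
\begin{equation}\label{change}
E_\gamma\le CE_{\gamma'},\qquad E_{\gamma'}\le Ce^{(\gamma-\gamma')T}E_\gamma .
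\end{equation}
We will also use the elementary bounds
\begin{equation}\label{binom}
\binom{j+1}p\ge\frac{j+1}p\,2^{p-1}\ge2^p,\qquad 1\le p\le\frac{j+1}2 .
\end{equation}

\begin{proposition}\label{gev}
There is $C_1=C_1(\Omega)$ such that for $R\ge C_1T^3$ there exists $\eta>0$, independent of $b$, with the following property. Let $\phi,\psi\in\HH^5$, form the weights with $a=\sigma\partial_n\phi$, and suppose that $\tn\phi\le\eta$. If $b=0$, suppose also that $\tn\psi<\infty$. Then
\[
\tn\psi\lesssim[L_\phi\psi]_{2R,3}+[\partial_n\psi]_{2R}.
\]
\end{proposition}

\begin{proof}
Let $f=L_\phi\psi$ and $g=\partial_n\psi$, and denote the right-hand side by $\mathcal D$. For small $\eta$, Assumption~\ref{coef} holds because $H^5(\Omega)\hookrightarrow C^3(\overline\Omega)$. If $b>0$, take any finite $K\ge30$ with $b\gamma_K\ge1$. If $b=0$, take $K=\infty$. In both cases $\tn\psi_K$ is finite.

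Applying a bounded right inverse of $\partial_n:H^5(\Omega)\to H^{7/2}(\Gamma)$ to $g$, we obtain $\Lambda$ with $\partial_n\Lambda=g$ and $[\Lambda]_{2R,5}\lesssim\mathcal D$. The function $u=\psi-\Lambda$ satisfies $\partial_nu=0$ and
\begin{equation}\label{diff}
L_\phi\partial_t^ju=\partial_t^jf-L_\phi\partial_t^j\Lambda+\sum_{i=1}^j\binom ji\NN(\partial_t^i\phi,\partial_t^{j+1-i}\psi).
\end{equation}

\step{The source terms.}
The $S_{\gamma_j}$ norm of the first two terms in \eqref{diff} is bounded by a multiple of
\[
\gamma_j^3\max_{i\le4}\big(\|\partial_t^{j+i}f\|_{C(H^2)}+\|\partial_t^{j+i}\Lambda\|_{C(H^4)}\big)\lesssim j!^3R^{-j}\mathcal D .
\]
Consider a term of the sum, with $j\le K$. Let $p\le q$ be its two orders of differentiation, so that $p+q=j+1$ and $1\le p\le q\le j$. Its coefficient is at most $\binom{j+1}p$. For $z\in\{\phi,\psi\}$, the second part of the norm gives
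\[
\|\partial\partial_t^pz\|_{C^2}\lesssim p!^3(3/R)^p\,\tn z_K,
\]
since $p+3\le K-10$. As $\gamma_j\le2\gamma_{q-1}$, the first part of the norm and \eqref{change} give
\[
\gamma_j^{-1}E_{\gamma_j}(\partial_t^qz)+\gamma_jE_{\gamma_j}(\partial_t^{q-1}z)\lesssim(j+1)^{-1}q!^3R^{-q}\,\tn z_K .
\]
Lemma~\ref{prod} now yields
\[
\frac{R^j}{j!^3}S_{\gamma_j}(L_\phi\partial_t^ju)\lesssim\mathcal D+\eta\tn\psi_K\sum_{1\le p\le(j+1)/2}(j+1)^2\binom{j+1}p^{-2}3^p .
\]
By \eqref{binom}, the sum is at most $4\sum_pp^2(3/4)^p$.

\step{Time derivatives.}
Let $x_j=R^jj!^{-3}E_{\gamma_j}(\partial_t^ju)$. Proposition~\ref{key} and \eqref{change} give, for $j\le K$,
\[
x_j\le C(\Omega)\frac{(j+1)^3}{R\gamma_j^3}\,x_{j+1}+C\big(\mathcal D+\eta\tn\psi_K\big).
\]
If $K$ is finite, the first term on the right is absent for $j=K$. Its coefficient is at most $10^3C(\Omega)T^3/R$, and we choose $C_1$ so that this is at most $\frac12$. Taking the supremum over $j\le K$ and adding the contribution of $\Lambda$, we bound the first part of $\tn\psi_K$ by $C(\mathcal D+\eta\tn\psi_K)$.

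\step{Bootstrap argument.}
We prove the same bound for the second part by induction on $\mu$. For $\mu=1$ it follows from
$\|\partial_t^j\psi\|_{C(H^1)}\lesssim e^{j/10}E_{\gamma_j}(\partial_t^j\psi)$ and $\frac9{10}e^{1/10}<1$.

For $2\le\mu\le5$ we apply elliptic regularity to the time derivatives of
\begin{equation}\label{ell}
\Delta\psi=B^{-1}\big(\ddot\psi-\NN(\phi,\dot\psi)-f\big),\qquad\partial_n\psi=g .
\end{equation}
Here $B^{-1}$ is the identity or the causal convolution with $b^{-1}e^{-t/b}$. It commutes with $\partial_t$ on $\HH^{\mu-2}$ and has norm at most one on $C(H^{\mu-2})$. Let $j\le K-2\mu$. The terms $\partial_t^{j+2}\psi$ and $\partial_t^j\psi$ are covered by the bound for $\mu-1$, because $R_\mu<R_{\mu-1}$.

In each product we place the factor with fewer time derivatives in $H^4$ and use $H^4\cdot H^{\mu-2}\subset H^{\mu-2}$. This gives
\[
\|\partial_t^j\NN(\phi,\dot\psi)\|_{C(H^{\mu-2})}\lesssim\eta\tn\psi_K\frac{(j+1)!^3}{R_{\mu-1}^{j+1}}\sum_{0\le p\le(j+1)/2}\binom{j+1}p^{-2}2^p,
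\]
which is at most $C\eta\tn\psi_K\,j!^3R_\mu^{-j}$ by \eqref{binom}.

Altogether, $\tn\psi_K\lesssim\mathcal D+\eta\tn\psi_K$, with a constant independent of $K$. We take $\eta$ small and, if $b>0$, let $K\to\infty$.
\end{proof}

By \eqref{sand}, we can restate the result without weights. For every $r\ge2C_1T^3$ there is $\eta_r>0$ such that, for all $b\in[0,1]$ and $\phi,Z\in\HH^5$,
\begin{equation}\label{plain}
[Z]_{r/4,5}\lesssim[L_\phi Z]_{r,3}+[\partial_nZ]_r\qquad\text{if }[\phi]_{r,5}\le\eta_r\text{ and }[Z]_{r,5}<\infty .
\end{equation}
If we keep the same $\gamma_j$, all these estimates hold with the same constants on any interval $[0,T']\subset[0,T]$.

\subsection{Uniform well-posedness and the inviscid limit}

\begin{theorem}\label{main}
There is $C_\Omega>0$, depending only on $\Omega$, with the following property. Let $k,\sigma\in\R$, $T>0$ and $R\ge C_\Omega T^3$. Then there are $\varepsilon_0,C>0$ such that, for every $b\in[0,1]$ and every $g\in\HH^{7/2}_\Gamma$ with $[g]_R\le\varepsilon_0$, problem \eqref{K} has exactly one solution $\psi\in\HH^5$ with $[\psi]_{R/4,5}<\infty$. It satisfies
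\[
[\psi]_{R/4,5}\le C[g]_R,\qquad 1-2k\dot\psi\ge\tfrac12 .
\]
If $\tilde\psi$ is the solution for another such pair $(\tilde b,\tilde g)$, then
\begin{equation}\label{lip}
[\psi-\tilde\psi]_{R/32,5}\le C\big([g-\tilde g]_R+|b-\tilde b|\big).
\end{equation}
The same statements hold, with the same constants, on every $[0,T']\subset[0,T]$.
\end{theorem}

\begin{proof}
We take $C_\Omega=16C_1$ and use Proposition~\ref{gev} with $R/2$ in place of $R$.

\step{Existence for $b>0$.}
Let $\psi_0=\Lambda$ be the lifting of $g$, and define iterates by
\[
L_{\psi_i}\psi_{i+1}=0,\qquad\partial_n\psi_{i+1}=g .
\]
These linear strongly damped problems are solvable in $\HH^5$ as long as the coefficients satisfy Assumption~\ref{coef}. Indeed, for fixed $b>0$ the term $V\cdot\nabla\dot\psi$ is absorbed by the damping. Galerkin's method, applied to the equation and its time derivatives, therefore gives a solution in $\HH^1$. Repeated use of \eqref{ell} raises its regularity to $\HH^5$.

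All iterates have the same Neumann data, so they define the same weights. If $\varepsilon_0$ is small, Proposition~\ref{gev} gives $\tn{\psi_i}\le C[g]_R\le\eta$ by induction. The differences $z_i=\psi_{i+1}-\psi_i$ satisfy
\[
L_{\psi_i}z_i=\NN(z_{i-1},\dot\psi_i),\qquad\partial_nz_i=0 .
\]
By \eqref{par}, $\nq{\partial z_i}\le\frac12\nq{\partial z_{i-1}}$ for a sufficiently large $\gamma\ge1/b$. Thus $\psi_i$ converges in $H^1(Q)$. By the uniform bounds and compactness, it converges in $C^j([0,T];H^4)$ for every $j$. The limit solves \eqref{K} and inherits the bound $[\psi]_{R/4,5}\le C[g]_R$, in which $C$ is independent of $b$. This bound also gives $\psi\in\HH^5$ and the non-degeneracy.

\step{Stability and existence for $b=0$.}
The equation can be written as $\ddot\psi-B\Delta\psi=\frac12\partial_t\NN(\psi,\psi)$. For two solutions, the primitive $Z=\II(\psi-\tilde\psi)$ therefore satisfies
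\begin{equation}\label{Z}
L_{(\psi+\tilde\psi)/2}Z=(b-\tilde b)\Delta\tilde\psi,\qquad\partial_nZ=\II(g-\tilde g),
\end{equation}
where the operator is taken with diffusivity $b$. Estimate \eqref{plain} with $r=R/4$ proves \eqref{lip} for any two solutions that obey the stated bound. In particular, for fixed $g$ the solutions converge as $b\to0$. Their limit solves the inviscid problem and obeys the same bound.

\step{Uniqueness.}
Let $\tilde\psi$ be a solution for the same $b$ and $g$ with $[\tilde\psi]_{R/4,5}<\infty$, not necessarily small. Let $t_*$ be the largest time such that $\tilde\psi=\psi$ on $[0,t_*]$, and suppose that $t_*<T$. On $[0,t_*+\tau]$ we have
\[
[\psi-\tilde\psi]_{R/8,5}\le\tau\,[\partial_t(\psi-\tilde\psi)]_{R/8,5}=O(\tau).
\]
For small $\tau$ we can thus apply \eqref{plain}, with $r=R/8$, to \eqref{Z} on this interval. It gives $Z=0$, contrary to the choice of $t_*$.
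\end{proof}

\begin{remark}
Every excitation $g\in\HH_\Gamma^{7/2}$ with $[g]_R<\infty$ for some $R>0$, whatever its size, produces a solution on a time interval independent of $b\in[0,1]$. To see this, decrease $T$ until $R/2\ge C_\Omega T^3$, and note that $[g]_{R/2}=O(T')$ on $[0,T']$. A signal of Gevrey index less than $3$, such as $e^{-1/t}\sin\omega t$, has finite norm for every radius. Small multiples of it are therefore admissible for any given $T$.
\end{remark}

\section{Optimality of the Gevrey class}\label{s:sharp}
In this section $b=0$, $\sigma\ne0$, $k\in\R$, and
\begin{equation}\label{shell}
\Omega=\{x\in\R^l:\ 1-\vartheta<|x|<1\},\qquad0<\vartheta<1,\qquad T\ge10\vartheta .
\end{equation}
We write $r=|x|$. We first drive the fluid from rest to a slow steady radial flow, and then excite a whispering gallery wave that this flow amplifies.

\begin{lemma}\label{steady}
Let $R>0$. For all sufficiently small $|\epsilon|$ there is a smooth radial solution $\psi$ of \eqref{K} with $[\partial_n\psi]_R\lesssim|\epsilon|$ and $[\psi]_{R/4,5}<\infty$, such that
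\[
\dot\psi=0,\qquad\partial_r\psi=\epsilon r^{1-l}\qquad\text{for }t\ge T/2 .
\]
\end{lemma}

\begin{proof}
For radial solutions, $Y=(\dot\psi,\partial_r\psi)$ satisfies
\[
\partial_rY=\mathcal A(Y)\dot Y-\frac{l-1}r\begin{pmatrix}0\\Y_2\end{pmatrix},\qquad
\mathcal A(Y)=\begin{pmatrix}0&1\\1-2kY_1&-2\sigma Y_2\end{pmatrix}.
\]
Near $Y=0$ this system is strictly hyperbolic with $r$ as the evolution variable, and its speeds are less than $2$ in modulus. We prescribe $Y=(0,\epsilon\varphi(t))$ at $r=1$, for $t\in\R$. Here $\varphi$ is of Gevrey index $2$, vanishes for $t\le2\vartheta$, and equals one for $t\ge3\vartheta$.

For small $|\epsilon|$, the method of characteristics gives a smooth solution for $1-\vartheta\le r\le1$ that is $O(\epsilon)$ in $C^1$; see \cite[Chapter IV]{Ho}. By finite speed of propagation, $Y=0$ for $t\le0$ and $Y=(0,\epsilon r^{1-l})$ for $t\ge5\vartheta$.

We differentiate the system $j$ times in $t$ and integrate along the characteristics. For $y_j(r)=\sup_t|\partial_t^jY(r,t)|$, this gives
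\[
y_j(r)\lesssim y_j(1)+\int_r^1\sum_{i=1}^j\binom ji\,y_i\,y_{j+1-i}.
\]
Let $m_K(r)$ be the supremum of $(eR)^jj!^{-3}e^{-j(1-r')}y_j(r')$ over $1\le j\le K$ and $r\le r'\le1$. By \eqref{binom}, the integrand at $r'$ is at most
\[
C\,m_K(r)^2\,(j+1)\,j!^3(eR)^{-j}e^{(j+1)(1-r')}.
\]
Integration removes the factor $j+1$, so $m_K\lesssim|\epsilon|+m_K^2$ uniformly in $K$. Continuity in $r$ gives $m_K\lesssim|\epsilon|$, and hence $y_j\lesssim|\epsilon|\,j!^3R^{-j}$.

We set $\psi=\II Y_1$. The system expresses radial derivatives of $Y$ as polynomials in its time derivatives, which yields the bound in $H^5$.
\end{proof}

\begin{lemma}\label{mode}
There are absolute constants $\alpha,\kappa_*>0$ with the following property. Let $\mathcal Y_\nu$ be a real, $L^2$-normalized spherical harmonic of large degree $\nu-(l-2)/2$, and put
\[
a_\nu=\alpha\nu^{-1/3},\qquad V=a_\nu r^{-l}x .
\]
Then there are $\lambda\in\mathbb C$ and a smooth function $P$ such that
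\begin{equation}\label{adj}
\int_\Omega\big(\nabla z\cdot(\nabla P-2\lambda VP)+\lambda^2zP\big)=0\qquad\text{for all }z\in H^1(\Omega),
\end{equation}
$P=\mathcal Y_\nu$ on $\{r=1\}$, and $\|P\|_{L^2(\Omega)}\lesssim1$. Furthermore, $\nu^{-1/3}\Re\lambda\to\kappa_*$ and $\nu^{-1}\Im\lambda\to1$ as $\nu\to\infty$.
\end{lemma}

\begin{proof}
Write $V=\nabla\Phi$, where $\Phi$ is radial and harmonic with $\Phi(1)=0$. For $P=e^{\lambda\Phi}r^{(1-l)/2}y\,\mathcal Y_\nu$ with radial $y$, problem \eqref{adj} becomes
\begin{gather*}
\partial_r^2y=\Big(\frac{\nu^2-1/4}{r^2}+\lambda^2(1+a_\nu^2r^{2-2l})\Big)y,\\
\partial_ry=\Big(\lambda a_\nu r^{1-l}+\frac{l-1}{2r}\Big)y\qquad\text{at }r=1\text{ and }r=1-\vartheta .
\end{gather*}
We substitute
\[
\xi=\nu^{2/3}(1-r),\qquad\lambda=i\nu\big(1+\nu^{-2/3}(\zeta-\alpha^2)\big)^{1/2},
\]
with $\zeta$ in a fixed disc. The equation becomes $y''=q_\nu y$ on $[0,\xi_\nu]$, where $\xi_\nu=\vartheta\nu^{2/3}$ and
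\[
q_\nu=\nu^{2/3}(r^{-2}-1)-\zeta+\alpha^2(1-r^{2-2l})+O(\nu^{-2/3}).
\]
Thus $\Re q_\nu\ge2\xi-C$, and $q_\nu\to2\xi-\zeta$ locally uniformly. The boundary conditions read $y'=-(i\alpha r^{1-l}+o(1))y$.

\step{The limit problem.}
The decaying solution of $y''=(2\xi-\zeta)y$ is $y_\infty=\operatorname{Ai}(2^{1/3}(\xi-\zeta/2))$. The zeros of $\operatorname{Ai}'$ are simple. Hence we can fix a small $\alpha>0$ for which the entire function $\zeta\mapsto y_\infty'(0)+i\alpha y_\infty(0)$ has an isolated zero $\zeta_*$. At this zero $y_\infty(0)\ne0$. Testing the equation with $\overline{y_\infty}$ gives
\[
\Im\zeta_*\int_0^\infty|y_\infty|^2=-\alpha|y_\infty(0)|^2<0 .
\]
We put $\kappa_*=-\frac12\Im\zeta_*$.

\step{Passage to large $\nu$.}
For $\zeta$ near $\zeta_*$, let $y_\nu\neq0$ solve the equation together with the boundary condition at $\xi_\nu$. Fix $\xi_0$ such that $\Re q_\nu\ge1$ for $\xi\ge\xi_0$. Testing on $[\xi_0,\xi_\nu]$ gives, for large $\nu$,
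\[
\tfrac12\|y_\nu\|_{H^1(\xi_0,\xi_\nu)}^2\le-\Re\big(y_\nu'(\xi_0)\overline{y_\nu(\xi_0)}\big).
\]
We may therefore normalize $y_\nu(\xi_0)=1$, and then $y_\nu$ is holomorphic in $\zeta$. The equation gives $|y_\nu'(\xi_0)|\lesssim\|y_\nu\|_{H^1(\xi_0,\xi_0+1)}$. It follows that $y_\nu$ is bounded in $H^1(0,\xi_\nu)$.

Every limit point of $y_\nu$ is a square-integrable solution of the limit equation. Hence $y_\nu\to y_\infty/y_\infty(\xi_0)$ in $C^1[0,\xi_0]$, locally uniformly in $\zeta$. By Hurwitz' theorem, the boundary condition at $\xi=0$ holds for some $\zeta_\nu\to\zeta_*$. This gives the asymptotics of $\lambda$. Finally, we divide by $y_\nu(0)$, which has a nonzero limit, and note that $\Phi\Re\lambda$ is bounded.
\end{proof}

\begin{theorem}\label{sharp}
There is an absolute constant $c_*>0$ with the following property. Let $b=0$, $\sigma\ne0$ and $k\in\R$, assume \eqref{shell}, and let $R$ and $\varepsilon_0$ be as in Theorem~\ref{main}. Suppose that
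\[
s>3\ \text{ and }\ R'>0,\qquad\text{or}\qquad s=3\ \text{ and }\ 0<R'<c_*T^3 .
\]
Let $\mu\ge7/2$ and $0<\varepsilon\le\varepsilon_0$. Then there is no constant $C$ such that the solutions of Theorem~\ref{main} satisfy
\begin{equation}\label{false}
\|\psi-\tilde\psi\|_{H^1(Q)}\le C\,[g-\tilde g]^{(s)}_{R',\mu}
\end{equation}
for all $g,\tilde g$ whose norms $[\cdot]_R$ and $[\cdot]^{(s)}_{R',\mu}$ are less than $\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that \eqref{false} holds. Take $\lambda$ and $P$ from Lemma~\ref{mode}, and put $\omega=\Im\lambda$. Take $\psi$ from Lemma~\ref{steady}, with radius $\max(R,R')$ and $\epsilon=a_\nu/\sigma$. Its Neumann datum $g$ is constant in space on each sphere, and it is admissible for large $\nu$. By uniqueness, $\psi$ is the solution given by Theorem~\ref{main}.

Fix a nonzero $\varphi\ge0$ of Gevrey index $2$, supported in $(T/2,5T/8)$. Let
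\[
g_*=\varphi(t)e^{i\omega t}\mathcal Y_\nu\ \text{ on }\{r=1\},\qquad g_*=0\ \text{ on }\{r=1-\vartheta\}.
\]
Leibniz' rule and the inequality $x^j/j!^s\le\exp(sx^{1/s})$ show that $[g_*]_R<\infty$ and
\[
[g_*]^{(s)}_{R',\mu}\lesssim\nu^\mu\exp\big(s(R'\omega)^{1/s}\big).
\]

For fixed $\nu$, we perturb $g$ by $\tau\Re g_*$ and by $\tau\Im g_*$, and let $\tau\to0$. By \eqref{lip}, the difference quotients of the solutions vanish for $t\le T/2$, and they converge along a subsequence in $C^2([0,T];H^4)$. Combining the two limits, we obtain a complex function $z$ with
\[
\ddot z-2V\cdot\nabla\dot z-\Delta z=0,\qquad\partial_nz=g_*,\qquad z=0\text{ for }t\le T/2 .
\]
By \eqref{false}, $\|z\|_{H^1(Q)}\lesssim[g_*]^{(s)}_{R',\mu}$ uniformly in $\nu$.

On the other hand, by \eqref{adj} the function
\[
c(t)=\int_\Omega(\dot z-2V\cdot\nabla z+\lambda z)P
\]
satisfies $\dot c=\lambda c+\varphi e^{i\omega t}$ and $c(0)=0$. For $t\ge7T/8$, therefore,
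\[
|c(t)|=\int\varphi(t')e^{(t-t')\Re\lambda}\,\mathrm dt'\gtrsim e^{T\Re\lambda/4}.
\]
Since $\|c\|_{L^2(0,T)}\lesssim\nu\|z\|_{H^1(Q)}$, we arrive at
\[
\exp\Big(\big(\tfrac14\kappa_*T+o(1)\big)\nu^{1/3}\Big)\lesssim\nu^{\mu+1}\exp\big(s(R'\omega)^{1/s}\big).
\]
As $\nu\to\infty$, this is false if $s>3$. It is also false if $s=3$ and $R'<c_*T^3$, where $c_*=(\kappa_*/12)^3$.
\end{proof}

In view of \eqref{lip}, estimate \eqref{false} cannot hold for $b\in(0,1]$ with a constant independent of $b$ either.

\section{Shape derivative}\label{s:shape}
We return to a general domain and to the optimization problems of \cite{MN}. Let $U\supset\overline\Omega$ be a bounded hold-all domain, and let $D_S$ be a focal region with $\overline{D_S}\subset\Omega$. Put $D=D_S\times(t_0,t_1)\subset Q$. For square-integrable targets, $J^b(\Omega)$ denotes any one of the objectives
\[
\frac12\int_D(\psi-\psi_D)^2,\qquad\frac12\int_{D_S}(\psi(T)-\psi_{D_S})^2,\qquad\frac12\int_D(\dot\psi-f_D)^2,
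\]
where $\psi$ solves \eqref{K} with diffusivity $b$.

Let $h\in C_c^\infty(U;\R^l)$ vanish on $D_S$, and set $F_d=\mathrm{id}+dh$ and $\Omega_d=F_d(\Omega)$. The excitation on $\partial\Omega_d$ is the restriction of a function $g\in C^\infty([0,T];C^6(\overline U))$ that vanishes to infinite order at $t=0$.

\begin{theorem}\label{shape}
There is $C_\Omega'>0$ such that for $R\ge C_\Omega'T^3$ there exists $\varepsilon_1>0$ with the following property. Suppose that
\[
\sup_j\frac{R^j}{j!^3}\|\partial_t^jg\|_{C(C^6(\overline U))}\le\varepsilon_1 .
\]
Then the Eulerian derivative $\mathrm dJ^b(\Omega)h$ exists for every $b\in[0,1]$ and is linear in $h$. For small $|d|$,
\begin{gather*}
|J^b(\Omega_d)-J^b(\Omega)-d\;\mathrm dJ^b(\Omega)h|\le Cd^2,\\
|\mathrm dJ^b(\Omega)h-\mathrm dJ^0(\Omega)h|\le Cb .
\end{gather*}
The constant $C$ and the range of $d$ may depend on $h$, but not on $b$.
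\end{theorem}

\begin{proof}
The domain enters the constants of Sections~\ref{s:lin} and~\ref{s:state} only through the width of the collar and finitely many derivatives of a finite atlas. Theorem~\ref{main} thus applies uniformly to $\Omega_d$ for small $|d|$. Let $\psi_d$ be the solution on $\Omega_d$ and $\psi^d=\psi_d\circ F_d$. Then $[\psi^d]_{R/4,5}\lesssim\varepsilon_1$.

Let $A_d=(DF_d)^{-T}$ and $n_d=A_dn/|A_dn|$, and let $\Delta_d$ be the Laplacian pulled back by $F_d$. Define
\begin{align*}
f_d(\phi)&=(\Delta_d-\Delta)(\II\phi+b\phi)+\sigma\big(|A_d\nabla\phi|^2-|\nabla\phi|^2\big),\\
g_d(\phi)&=\II\big(g\circ F_d-g+(n-A_d^Tn_d)\cdot\nabla\phi\big)\big|_\Sigma .
\end{align*}
As in \eqref{Z}, the function $Z^d=\II(\psi^d-\psi)$ satisfies
\[
L_{(\psi^d+\psi)/2}Z^d=f_d(\psi^d),\qquad\partial_nZ^d=g_d(\psi^d).
\]
For $r\le R$ and $\phi$ bounded in $[\cdot]_{r,5}$, Taylor's formula gives
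\[
(f_d,g_d)(\phi)=d\,(f',g')(\phi)+O(d^2)\qquad\text{in }[\cdot]_{r,3}\times[\cdot]_r .
\]
The pair $(f',g')$ is linear in $h$ and Lipschitz in $(\phi,b)$ on bounded sets.

We now use \eqref{plain} several times, reducing the radius by a fixed factor each time. This determines $C_\Omega'$ and $\varepsilon_1$. The first application gives $Z^d=O(d)$. Since $\psi^d-\psi=\dot Z^d$, it follows that
\[
L_\psi(Z^d/d)=f'(\psi)+O(d),\qquad\partial_n(Z^d/d)=g'(\psi)+O(d).
\]
Applying \eqref{plain} to $Z^d/d-Z^{d'}/d'$, we find a limit $Z'$ with $Z^d=dZ'+O(d^2)$ and
\[
L_\psi Z'=f'(\psi),\qquad\partial_nZ'=g'(\psi).
\]
By \eqref{plain}, this problem determines $Z'$ uniquely, so $Z'$ is linear in $h$. By \eqref{lip}, its coefficients and data differ by $O(b)$ from those for $b=0$. A last application of \eqref{plain} shows that the same is true of $Z'$.

On $D_S$ we therefore have $\psi_d=\psi+d\dot Z'+O(d^2)$ in $C^1([0,T];L^2(D_S))$. Each of the three objectives is a continuous quadratic functional on this space, and the assertions follow.
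\end{proof}

Whenever the hypotheses of \cite{MN} also hold, $\mathrm dJ^b(\Omega)h$ coincides with the derivative computed there.

\section*{Conclusion and outlook}
Small excitations of Gevrey class $3$ in time, with radius at least $C_\Omega T^3$, make the Neumann problem for the Kuznetsov equation well posed without any help from viscosity. In this setting the state and the shape gradient converge at a linear rate as the sound diffusivity vanishes. On shells, amplified whispering gallery waves show that Lipschitz stability requires both this index and a radius of this order.

Three questions remain open. Theorem~\ref{sharp} excludes Lipschitz dependence, but it does not show that solutions fail to exist for rougher excitations. It is proved on shells only, although the mechanism suggests the same behavior near any strictly convex part of a wall. Finally, for $b=0$ we have proved uniqueness only within the Gevrey class of Theorem~\ref{main}.

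\end{document}
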